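# Spectral Graph Clustering without Generative Models: The Sharp Cheeger Inequality for Normalized Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a two-block stochastic block model, community detectability can be read from the spectrum, through $\theta=1-\lambda_2>0$, or from the edge probabilities, through $q<\sqrt{p_1p_2}$. We ask what the first test implies about the second when the graph follows no model and the probabilities are fitted to a cut. There is a universal threshold $\theta^*=0.43\ldots$. If $\theta>\theta^*$, thresholding the second eigenvector always yields a fit with $\hat q<\sqrt{\hat p_1\hat p_2}$, and no smaller constant has this property. This follows from a comparison theorem: for every symmetric concave isoperimetric profile bounded by $\min(u,1-u)$, the least possible spectral gap is the infimum over an explicit family of weighted paths. We deduce that every graph has a threshold cut with normalized cut at most $\sqrt{2\lambda_2}$. Hence the optimal constant in the Lawler–Sokal inequality is $1/2$, improving the known values $1/8$ and $1/4$.

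## I. Introduction

Spectral graph clustering (SGC) divides a graph using the eigenvectors of its normalized Laplacian matrix. Its guarantees often assume a generative model, which an observed graph need not follow. Chen and Wu [1] addressed this mismatch by converting a detectability condition for the stochastic block model (SBM) into a loss function that can be evaluated on any graph. For two communities, they give the condition in two asymptotically equivalent forms. One is $\theta=1-\lambda_2>0$, where $\lambda_2$ is the second smallest eigenvalue. The other is $q<\sqrt{p_1p_2}$, where $p_1,p_2$ and $q$ are the edge probabilities within and between the communities.

Both forms make sense without the model, since the probabilities can be fitted to any bipartition. This raises a question. *How large must $\theta$ be, on an arbitrary graph, before the second eigenvector is certain to produce a bipartition whose fitted SBM is detectable?*

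The answer requires the exact worst-case relation between $\lambda_2$ and the normalized cut, which existing Cheeger inequalities do not provide. Our contributions are as follows.

- **A comparison theorem.** We find the best spectral gap bound implied by a concave isoperimetric profile, and identify the extremal graphs as weighted paths.
- **The optimal Cheeger constant.** We prove that some threshold cut has normalized cut at most $\sqrt{2\lambda_2}$. This is the familiar bound for conductance, although the normalized cut can be twice the conductance.
- **A model-free detectability threshold.** We characterize the answer $\theta^*$ exactly and prove $0.431<\theta^*<0.44$. It is also the supremum of $\theta$ over weighted graphs of modularity zero.

## II. General Framework

### A. Notations

A graph is connected, has $n\ge2$ nodes, and is given by a symmetric nonnegative matrix $\mathbf A$. Weights and self-loops are allowed unless the graph is called simple. Let $\mathbf D$ be the diagonal matrix of row sums and $\operatorname{vol}(S)$ the total degree of a subset $S$ of the node set $\mathcal V$. Define
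$$\pi(S)=\frac{\operatorname{vol}(S)}{\operatorname{vol}(\mathcal V)},\qquad Q(S,T)=\frac{1}{\operatorname{vol}(\mathcal V)}\sum_{i\in S,\,j\in T}[\mathbf A]_{ij}.$$
Variances of functions on $\mathcal V$ are taken under $\pi$, and $x_+=\max(x,0)$.

### B. Preliminaries

**Spectral graph clustering.** Let $(\lambda_2,\mathbf y_2)$ be the second smallest eigenpair of $\mathbf L_{\mathcal N}=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, and let $\theta=1-\lambda_2$. The Rayleigh quotient of a nonconstant function $f$ is $\mathcal E(f,f)/\operatorname{Var}(f)$, where
$$\mathcal E(f,g)=\tfrac12\sum_{i,j}Q(i,j)(f_i-f_j)(g_i-g_j).$$
Its minimum is $\lambda_2$, attained at the *Fiedler function* $\mathbf D^{-1/2}\mathbf y_2$. The *threshold sets* of $f$ are the nonempty proper sets of the form $\{i:f_i\le\tau\}$.

**Normalized cut.** Following Shi and Malik [2], let
$$\mathrm{NC}(S)=\frac{Q(S,S^c)}{\pi(S)}+\frac{Q(S,S^c)}{\pi(S^c)}=\frac{Q(S,S^c)}{\pi(S)\pi(S^c)}.$$
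We write $\mathrm{NC}(f)$ for its minimum over the threshold sets of $f$. The modularity of a partition is the sum of $\pi(S)\pi(S^c)(1-\mathrm{NC}(S))$ over its parts. Thus a graph has maximum modularity zero if and only if every set has $\mathrm{NC}(S)\ge1$.

### C. Problem Formulation

Suppose $S$ and $S^c$ have $n_1,n_2$ nodes, internal edge weights $m_1,m_2$, and weight $m_{12}$ between them. The fitted densities are $\hat p_i=2m_i/n_i^2$ and $\hat q=m_{12}/(n_1n_2)$. Here $\hat p_i$ differs from the estimator in [1] only by the factor $1-1/n_i$. As in [7], [8],
$$1-\mathrm{NC}(S)=\frac{4m_1m_2-m_{12}^2}{\operatorname{vol}(S)\operatorname{vol}(S^c)}.\tag{1}$$
Hence $\hat q<\sqrt{\hat p_1\hat p_2}$ if and only if $\mathrm{NC}(S)<1$. We call such a set *detectable*.

Our question is therefore the case $k=1$ of the following problem: find the infimum of $\lambda_2$ over all graphs whose Fiedler function satisfies $\mathrm{NC}(f)\ge k$.

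## III. Theoretical Foundation: Isoperimetric Profiles and Saturated Paths

This section states the results and illustrates them with a case study. Complete proofs are in the supplementary material.

### A. Profiles and Saturated Paths

A *profile* is a continuous concave function $I$ on $[0,1]$ that vanishes at the endpoints and is positive between them. A sequence $0<u_1<\dots<u_N<1$, with $N\ge1$, is *saturated* if
$$u_{j+1}-u_j=I(u_j)+I(u_{j+1}),\qquad 1\le j<N.\tag{2}$$
Such a sequence is determined by its length and its first term. Define
$$V(u,\nu)=\sum_{i,j}\nu_i\nu_j\big(\min(u_i,u_j)-u_iu_j\big),$$
$$\lambda(u)=\min_{\nu\in\mathbb R^N\setminus\{0\}}\frac{\sum_jI(u_j)\nu_j^2}{V(u,\nu)},\qquad \Lambda[I]=\inf_{u\text{ saturated}}\lambda(u).\tag{3}$$

A profile is *admissible* if $I(u)=I(1-u)\le u$ for all $u$. In that case a saturated sequence defines a *saturated path* on the nodes $0,\dots,N$. The edge $\{j-1,j\}$ has weight $I(u_j)$, and the end nodes have diagonal entries $u_1-I(u_1)$ and $1-u_N-I(u_N)$.

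With $u_0=0$ and $u_{N+1}=1$, equation (2) says that node $j$ has degree $u_{j+1}-u_j$. The quotient in (3) is then the Rayleigh quotient of a function with increments $\nu_j$. So the path has $\lambda_2=\lambda(u)$.

### B. Theoretical Guarantees on Arbitrary Graphs

**Theorem 1** (comparison with saturated paths). *Let $I$ be a profile.*

*(a) If every threshold set of $f$ satisfies $Q(S,S^c)\ge I(\pi(S))$, then $\mathcal E(f,f)\ge\Lambda[I]\operatorname{Var}(f)$.*

*(b) If $I$ is admissible, every subset of a saturated path satisfies $Q(S,S^c)\ge I(\pi(S))$. Consequently, $\Lambda[I]$ is the infimum of $\lambda_2$ over all graphs satisfying this isoperimetric inequality.*

*Proof.* We outline (a) here and give the full proof in Appendix A.

**Step 1.** Bound $\mathcal E(f,f)$ from below using only the increments of $f$ and the masses $u_j$ of its threshold sets.

**Step 2.** Fix the increments and optimize over the masses.

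**Step 3.** Show that an unsaturated configuration admits a direction in which the objective is concave, so an extreme minimizer is saturated. ∎

The normalized cut corresponds to $I(u)=ku(1-u)$, which is admissible for $0<k\le1$. We write $\Lambda(k)$ for the resulting value of (3). By Theorem 1, it solves the problem of Sec. II-C for these $k$. The next theorem gives closed-form estimates.

**Theorem 2** (Cheeger inequality for normalized cut). *Let $f$ be a nonconstant function on any graph, with Rayleigh quotient $r$.*

*(a) $\mathrm{NC}(f)\le\sqrt{2r}$. In particular, the Fiedler function satisfies*
$$\mathrm{NC}(f)\le\sqrt{2\lambda_2}.$$

*(b) If $r\le1/2$, then $\mathrm{NC}(f)\le\sqrt{r(2-r)/(1-r^2)}$.*

*(c) For every $0<k\le1$ we have $\Lambda(k)<1-\sqrt{1-k^2}$. As $k\to0$,*
$$\Lambda(k)=1-\sqrt{1-k^2}-\frac{k^6}{8}+O(k^8).$$

*Proof.* We decompose a quadratic form associated with a saturated path into $2\times2$ blocks. See Appendix B. ∎

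Part (a) is an equality for a single edge, and (c) shows that its constant is also optimal as $\lambda_2\to0$. Part (c) further shows that the strong Cheeger bound $\sqrt{\lambda_2(2-\lambda_2)}$, which holds for conductance, fails for the normalized cut at every level $k\le1$.

These conclusions do not depend on the presence of weights or self-loops.

**Lemma 1** (realization by simple graphs). *Let $0<k\le1$ and $\varepsilon>0$. There exist graphs of both of the following kinds with $\lambda_2<\Lambda(k)+\varepsilon$:*

*(a) a loopless path with integer weights in which every set has $\mathrm{NC}(S)>k$;*

*(b) a simple graph in which every Fiedler function has $\mathrm{NC}(f)>k$ and every set has $\mathrm{NC}(S)\ge k(1-k/2-\varepsilon)$.*

*Proof.* See Appendix C. ∎

Thus the constant in Theorem 2(a) is optimal on simple graphs, even if all cuts are allowed. We can now answer the opening question.

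**Corollary 1** (model-free detectability threshold). *Let $\theta^*=1-\Lambda(1)$.*

*(a) On every graph with $\theta>\theta^*$, some threshold set of the Fiedler function is detectable.*

*(b) For every $\theta'<\theta^*$, there is a simple graph with $\theta>\theta'$ on which no such threshold set is detectable. There is also a loopless weighted graph with $\theta>\theta'$ that has no detectable set at all.*

*(c) $0.431<\theta^*<0.44$.*

*Proof.* Parts (a) and (b) follow from Theorem 1(a) and Lemma 1 with $k=1$. The lower bound in (c) is proved in Sec. III-C and the upper bound in Appendix D. ∎

For $k=1$, recursion (2) is the circle equation $u_{j+1}^2+(1-u_j)^2=1$. Numerical evaluation of its two orbits that are symmetric about $1/2$ suggests $\theta^*\approx0.4325$. Only the bounds in (c) are proved here.

### C. Case Study: Seven Classes

Consider the path with edge weights $(1,44,218,218,44,1)$. Up to reflection, its single-edge cuts have
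$$(m_1,m_{12},m_2)=(0,1,525),\quad(1,44,481),\quad(45,218,263).$$
Each satisfies $m_{12}^2>4m_1m_2$. By (1) and inequality (S2) of Appendix A, every set has $\mathrm{NC}(S)>1$.

The first three degrees are $1,45,262$. On vectors that are odd under reflection, $\mathbf I-\mathbf L_{\mathcal N}$ acts as a $3\times3$ tridiagonal matrix with zero diagonal and off-diagonal entries $1/\sqrt{45}$ and $44/\sqrt{45\cdot262}$. Therefore
$$\theta^*\ge\theta\ge\sqrt{\frac1{45}+\frac{44^2}{45\cdot262}}>0.431.$$

Now replace the nodes by independent sets of sizes $(1,22,44,109,44,22,1)$, and join consecutive sets completely. As shown in Appendix C, this simple graph on 243 nodes has the same $\theta$, and its spectral embedding is constant on the seven classes. Any rounding that gives identical rows the same label, including the K-means step used in [1], returns a bipartition with $\hat q>\sqrt{\hat p_1\hat p_2}$.

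## IV. Consequences for Algorithms and Markov Chains

**Computational complexity.** The guarantees are achieved by the standard sweep, which sorts the nodes by $f$ and returns the best threshold set. Given $f$, this takes $O(m+n\log n)$ operations on a graph with $m$ edges. An approximate eigenvector suffices, because only its Rayleigh quotient enters the bounds.

**Ratio cut.** Add self-loops until every degree equals the maximum degree $d_{\max}$. Theorem 2(a) then gives a threshold set of the second eigenvector of $\mathbf D-\mathbf A$ with
$$m_{12}\Big(\frac1{n_1}+\frac1{n_2}\Big)\le\sqrt{2d_{\max}\,\lambda_2(\mathbf D-\mathbf A)}.$$

**Markov chains.** Take a stationary Markov kernel on any state space, and let $k=\inf_S\mathrm{NC}(S)$, computed from its ergodic flow. A function with finitely many values defines a finite weighted graph, whose nodes are its level sets and whose weights are the symmetrized flows. Such functions are dense in $L^2(\pi)$. Theorem 2(a) therefore gives
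$$\mathcal E(f,f)\ge\frac{k^2}{2}\operatorname{Var}(f)\qquad\text{for all }f\in L^2(\pi),$$
and the constant $1/2$ is optimal.

## V. Related Work

Cheeger inequalities for the normalized cut go back to Lawler and Sokal [3]. Others follow from the conductance inequality [4], since conductance is at least half the normalized cut. The closest result, and the strongest that we know, is Montenegro's evolving-set bound [5, Corollary 4.3]. It is exact on a single edge, but loses a factor of two for small $k$. Table I compares the bounds.

**Table I.** Guarantees for a graph with minimum normalized cut $k$.

| Result | Lower bound on $\lambda_2$ | A detectable set exists if $\theta$ exceeds |
|---|---|---|
| Lawler and Sokal [3] | $k^2/8$ | $0.875$ |
| Via conductance [4] | $1-\sqrt{1-k^2/4}$ | $0.866\ldots$ |
| Montenegro [5] | $2-\sqrt{4-k^2}\sim k^2/4$ | $0.732\ldots$ |
| Theorem 2(a) | $k^2/2$ | $0.5$ |
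| Theorem 1, exact for $k\le1$ | $\Lambda(k)$ | $0.43\ldots$ |

For lazy chains, [5, Theorem 5.2] gives a gap of at least $k^2/2$. Applying Theorem 2(a) to the kernel $2P-\mathbf I$ improves this to $k^2$.

Fasino and Tudisco [6] studied Cheeger-type bounds for normalized modularity. Louf, McDiarmid and Skerman [7] characterized modularity zero by the cut inequalities in (1), and McDiarmid and Skerman [8] studied its robustness. Corollary 1 determines how large $\theta$ can be for weighted graphs with this property.

Several ideas in our proofs are classical. Comparison with a one-dimensional model is standard in geometry, where it follows from symmetrization [9]. On a graph, one edge can cross many threshold sets, and the variational argument of Appendix A is the new step that handles this. The subadditivity argument for Theorem 1(b) is familiar from isoperimetry on the line [10]. Appendix B uses the usual factorization method for tridiagonal forms, and its test vector imitates a weakly coupled bound state [11].

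## VI. Conclusion and Future Work

Without a generative model, the statistic $\theta$ of [1] guarantees a detectable threshold cut above a universal constant $\theta^*=0.43\ldots$, and at no lower level. The comparison theorem behind this result also gives the optimal Cheeger constant for the normalized cut. Open problems include the exact curve for $1<k<2$, the location of the minimizing saturated sequence, and a comparison theorem for more than two communities.

# Supplementary Material

## Appendix A: Proof of Theorem 1

### A. Reduction to the masses of the threshold sets

Let $S_1\subset\dots\subset S_N$ be the threshold sets of $f$, and let $u_j=\pi(S_j)$. Then $f=\max f-\sum_j\nu_j1_{S_j}$ with all $\nu_j>0$, and $\operatorname{Var}(f)=V(u,\nu)$.

For $i\le j$ we have $\mathcal E(1_{S_i},1_{S_j})=Q(S_i,S_j^c)\ge0$. With $T=S_j\setminus S_i$,
$$Q(S_i,S_i^c)+Q(S_j,S_j^c)-2Q(S_i,S_j^c)=Q(T,T^c)\le u_j-u_i.$$
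Put $g_{ij}(u)=I(u_i)+I(u_j)-|u_i-u_j|$. The hypothesis on the threshold sets gives
$$\mathcal E(f,f)\ge H(u,\nu):=\tfrac12\sum_{i,j}\nu_i\nu_j\,g_{ij}(u)_+.\tag{S1}$$
It suffices to prove that $F=H-\Lambda[I]V$ is nonnegative on $[0,1]^N\times(0,\infty)^N$ for every $N$.

### B. An extreme minimizer is saturated

Suppose not. Take the least $N$ for which $F$ has a negative value, and fix a corresponding $\nu$. Among the minimizers of $F(\cdot,\nu)$ on $[0,1]^N$, choose $u$ with the largest Euclidean norm.

A coordinate equal to $0$ or $1$ contributes nothing to $V$ and a nonnegative amount to $H$, so it could be deleted. Two equal coordinates could be merged by adding their weights. Both operations contradict the minimality of $N$. After relabeling, $0<u_1<\dots<u_N<1$.

Call a pair $i<j$ *tight* if $g_{ij}(u)=0$. We claim that there are at least $N-1$ tight pairs. Suppose there are at most $N-2$, and let $\sigma_i$ be a supergradient of $I$ at $u_i$. The linear system
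$$\sum_i\nu_iv_i=0,\qquad(1+\sigma_i)v_i=(1-\sigma_j)v_j\quad\text{for every tight pair }i<j$$
has at most $N-1$ equations, so it has a solution $v\ne0$.

For small $|\tau|$, the coordinates of $u+\tau v$ stay ordered and inside $(0,1)$. Each term of $H$ falls into one of three cases.

- If $g_{ij}(u)>0$, then $g_{ij}(u+\tau v)$ stays positive and is concave in $\tau$.
- If $g_{ij}(u)<0$, its positive part stays zero.
- If $i<j$ is tight, then $g_{ij}(u+\tau v)\le\tau[(1+\sigma_i)v_i-(1-\sigma_j)v_j]=0$. Its positive part again stays zero.

Hence $H(u+\tau v,\nu)$ is concave in $\tau$. Also
$$V(u,\nu)=\sum_{i,j}\nu_i\nu_ju_{\min(i,j)}-\Big(\sum_i\nu_iu_i\Big)^2$$
is affine along this line, because $\sum_i\nu_iv_i=0$. So $F(u+\tau v,\nu)$ is concave near $\tau=0$ and has a minimum there. It must be locally constant. One of $u\pm\tau v$ is then a minimizer of larger norm, a contradiction. This proves the claim.

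A tight pair satisfies $u_j-I(u_j)=u_i+I(u_i)>0$. The convex function $s-I(s)$ vanishes at $0$, so it takes each positive value at most once. Each index therefore has at most one tight partner above it. The same argument for $1-s-I(s)$ shows that each index has at most one tight partner below it.

Since there are at least $N-1$ tight pairs, each of $2,\dots,N$ has a partner below it, and these partners are distinct. By induction, the partner of $j$ is $j-1$. Thus $u$ is saturated.

Summing (2) gives $g_{ij}(u)\le0$ for all $i\ne j$. Therefore
$$H(u,\nu)=\sum_jI(u_j)\nu_j^2\ge\Lambda[I]V(u,\nu),$$
contradicting $F(u,\nu)<0$. This proves (a).

### C. Saturated paths satisfy the profile

Let $I$ be admissible and extend it to $\mathbb R$ with period one. It is a nondecreasing concave function of the distance to $\mathbb Z$, and it vanishes on $\mathbb Z$. Hence it is even and subadditive.

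On any weighted path, let $u_j$ be the mass to the left of edge $j$. Modulo one, $\pi(S)$ is a signed sum of the $u_j$ over the edges cut by $S$. Consequently,
$$I(\pi(S))\le\sum_{j\text{ cut by }S}I(u_j).\tag{S2}$$
On a saturated path the right side equals $Q(S,S^c)$. Together with (a), this proves (b). ∎

## Appendix B: Proof of Theorem 2

### A. Decomposition into $2\times2$ blocks

Let $I(u)=ku(1-u)$ with $k>0$. Fix a saturated sequence and put $w_j=I(u_j)$.

The matrix $\mathbf G$ of the form $V(u,\cdot)$ is the Brownian bridge covariance matrix. Its inverse has the quadratic form $\sum_{j=0}^N(g_{j+1}-g_j)^2/(u_{j+1}-u_j)$, with $g_0=g_{N+1}=0$. Let $\mathbf W=\operatorname{diag}(w_j)$. By (3), $\lambda(u)$ is the least eigenvalue of $\mathbf G^{-1}\mathbf W$, and hence of $\mathbf W^{1/2}\mathbf G^{-1}\mathbf W^{1/2}$. That is,
$$\lambda(u)=\min_{z\ne0}\frac{\mathcal L(z)}{\|z\|^2},\qquad\mathcal L(z)=\sum_{j=0}^N\frac{(\sqrt{w_{j+1}}\,z_{j+1}-\sqrt{w_j}\,z_j)^2}{u_{j+1}-u_j},$$
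where $z_0=z_{N+1}=0$.

Put $x_j=2u_j-1$. For $1\le j<N$, write $x_j=\mu_j-h_j$ and $x_{j+1}=\mu_j+h_j$, so that $h_j=u_{j+1}-u_j$. Then $w_j+w_{j+1}=\frac k2(1-\mu_j^2-h_j^2)$ and $w_j-w_{j+1}=k\mu_jh_j$. Equation (2) gives
$$\mu_j^2=1-h_j^2-\frac{2h_j}{k},\qquad\frac{2w_j}{h_j}=1+k\mu_j,\qquad\frac{2w_{j+1}}{h_j}=1-k\mu_j.\tag{S3}$$

Fix $\ell\in\mathbb R$ and a function $\gamma$ on $[-1,1]$, and put $t=1-\ell$. Splitting $2\ell z_j^2$ as $(\ell+\gamma(x_j))z_j^2+(\ell-\gamma(x_j))z_j^2$ yields
$$\begin{aligned}2\big(\mathcal L(z)-\ell\|z\|^2\big)={}&\sum_{j=1}^{N-1}(z_j,z_{j+1})\,\mathbf B(\mu_j,h_j)\,(z_j,z_{j+1})^T\\&+[k-\ell+\gamma(x_1)-kx_1]z_1^2+[k-\ell-\gamma(x_N)+kx_N]z_N^2,\end{aligned}\tag{S4}$$
where
$$\mathbf B(\mu,h)=\begin{pmatrix}t+k\mu-\gamma(\mu-h)&-\sqrt{1-k^2\mu^2}\\-\sqrt{1-k^2\mu^2}&t-k\mu+\gamma(\mu+h)\end{pmatrix}.$$
Therefore $\Lambda(k)\ge\ell$ whenever all the blocks that can occur are positive semidefinite and
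$$|\gamma(x)-kx|\le k-\ell\quad\text{on }[-1,1].\tag{S5}$$

For $\gamma(x)=cx$, we have
$$\operatorname{trace}\mathbf B=2(t+ch),\qquad\det\mathbf B=(t+ch)^2-1+c(2k-c)\mu^2.\tag{S6}$$

### B. Parts (a) and (b)

Let $k=\mathrm{NC}(f)$. Since $Q(S,S^c)\le\min(\pi(S),\pi(S^c))$, we have $0<k\le2$. Theorem 1(a) gives $r\ge\Lambda(k)$. We consider three cases.

**Case (I): $k\le1$.** The function $\ell(2-\ell)/(1-\ell^2)$ increases from $0$ to $1$ on $[0,1/2]$. Choose $\ell$ in this interval with
$$k^2=\frac{\ell(2-\ell)}{1-\ell^2},\tag{S7}$$
and take $c=k(1+\ell)$. Then $c(2k-c)=k^2(1-\ell^2)=1-t^2$ and $tc=k(1-\ell^2)$. The trace in (S6) is positive, and (S3) gives
$$\det\mathbf B=2k^2\ell(1+\ell)h^2\ge0.$$
Condition (S5) reads $k(1-\ell)\ge\ell$. By (S7), this is equivalent to $(2-\ell)(1-\ell)\ge\ell(1+\ell)$, that is, to $\ell\le1/2$.

Hence $r\ge\Lambda(k)\ge\ell$. Since $2-\ell\le2(1-\ell^2)$, we also have $\ell\ge k^2/2$.

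**Case (II): $1<k\le1.31$.** Take $\ell=k^2/2$, $\rho=k-\ell$ and $c=k+\rho$. Then (S5) holds and the trace is positive. From $|\mu|+h\le1$ and (S3), we get $\eta:=h-1+1/k\ge0$. In this variable,
$$\mu^2=k^{-2}-2\eta-\eta^2,\qquad t+ch=\rho(2-1/k)+c\eta.$$
Substituting into (S6) gives
$$\det\mathbf B=\frac{4\rho^2(k-1)}{k}-c(k-1)(3k-2)\eta+2c\rho\eta^2.$$
The discriminant is nonpositive if
$$ck(k-1)(3k-2)^2\le32\rho^3.$$
On $[1,1.31]$ the left side increases and the right side decreases. At $k=1.31$ the left side is below $2.67$ and the right side is above $2.95$. Thus $r\ge\Lambda(k)\ge k^2/2$.

**Case (III): $1.31<k\le2$.** Here we use (S1) directly, with $\ell=k^2/2$. Every threshold mass satisfies $ku_j(1-u_j)\le\min(u_j,1-u_j)$. So it lies in $[1-1/k,1/k]$, an interval of length $R=2/k-1$.

Normalize $\sum_j\nu_j=1$. Let $U,U'$ be independent, each equal to $u_j$ with probability $\nu_j$, and let $\Delta=|U-U'|$. Then
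$$2H\ge2k\,\mathbb E[U(1-U)]-\mathbb E\Delta,\qquad 2V=2\,\mathbb E[U(1-U)]+\mathbb E\Delta^2-\mathbb E\Delta.$$
Using $U(1-U)\ge(k-1)/k^2$ and $\Delta^2\le R\Delta$, we obtain
$$2(H-\ell V)\ge(k-1)R-(1+k-k^2)\,\mathbb E\Delta.$$
Now $\mathbb E\Delta=\int2\Pr(U\le s)\Pr(U>s)\,ds\le R/2$, and $1+k-k^2\le2(k-1)$ for $k\ge1.31$. The right side is therefore nonnegative, and $r\ge k^2/2$.

This proves (a). If $r\le1/2$, then (a) gives $k\le1$, and (b) follows from Case (I).

### C. Part (c)

For $k\le1$, the maps $u\mapsto u\pm ku(1-u)$ are increasing bijections of $[0,1]$. Every saturated sequence therefore extends uniquely to one indexed by $\mathbb Z$. By (2), its two limits are zeros of $I$, namely $0$ and $1$.

In this subsection, index the sequence through $1/2$ so that $u_0=1/2$. For $j\ge0$, equation (2) gives
$$u_{-j}=1-u_j\le\tfrac12(1+k/2)^{-j}.$$
Hence $\sum_jh_j=1$ and $\sum_jh_j(|j|+|j+1|)\le C/k$ for an absolute constant $C$.

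Take $t=\sqrt{1-k^2}$ and $\gamma(x)=kx$, and put $s_j=\sqrt{1-k^2\mu_j^2}\le1$. Both diagonal entries of the $j$-th block equal $t+kh_j$. By (S3),
$$s_j^2-(t+kh_j)^2=2k(1-t)h_j\ge k^3h_j,$$
so $s_j-t-kh_j\ge k^3h_j/2$.

For finitely supported $z$, apply (S4) on a segment at whose ends $z$ vanishes. This gives
$$(\Lambda(k)-1+t)\|z\|^2\le\frac12\sum_j(z_j-z_{j+1})^2-\frac{k^3}{4}\sum_jh_j(z_j^2+z_{j+1}^2).$$
By continuity the inequality holds for all square-summable $z$.

Choose $z_j=e^{-b|j|}$ with $b>0$. Then $\|z\|^2=\coth b$, the first term on the right is $\tanh(b/2)\le b/2$, and $z_j^2\ge1-2b|j|$. Therefore
$$\Lambda(k)-1+t\le\Big[\frac b2-\frac{k^3}{2}\Big(1-\frac{Cb}{k}\Big)\Big]\tanh b.$$
For small $b$ the right side is negative, which proves the strict inequality. For $b=k^3/2$ it equals $-k^6/8+O(k^8)$.

For the matching lower bound, rewrite (S7) as $(1-\ell)^2=1-k^2+k^2\ell^2$. Since $\ell=k^2/2+O(k^4)$,
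$$\Lambda(k)\ge\ell=1-\sqrt{1-k^2}-k^6/8+O(k^8).\qquad∎$$

## Appendix C: Proof of Lemma 1

By Theorem 2(c), we may assume $\Lambda(k)+\varepsilon<1$. Choose a saturated sequence and a vector $\nu$ whose quotient in (3) is below $\Lambda(k)+\varepsilon$. Extend the sequence in both directions, with $\nu_j=0$ at the new indices. The quotient is unchanged, and the masses of the two end nodes tend to zero. Every other node has mass $w_j+w_{j+1}\le k/2$.

Delete the two self-loops, which have positive weight. Each cut keeps its weight and at least one of its sides loses volume. By Theorem 1(b), every normalized cut now strictly exceeds $k$.

If the extension is long enough, the Rayleigh quotient of the same test function stays below $\Lambda(k)+\varepsilon$, and all node masses stay below $k/2+\varepsilon$. These finitely many strict inequalities survive a small perturbation to rational weights. Scaling the weights to integers proves (a).

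For (b), choose positive integers $n_0,\dots,n_N$ such that $n_{j-1}n_j$ is proportional to the weight of edge $j$. This is possible by solving recursively in rationals and clearing denominators. Replace node $j$ by an independent set of $n_j$ nodes, and join consecutive classes completely.

The matrix $\mathbf D^{-1}\mathbf A$ of this simple graph acts on class-constant functions as it does on the path. It annihilates functions that sum to zero on every class. Since the path has $\lambda_2<1$, the simple graph has the same $\lambda_2$, and its Fiedler functions are class-constant. Their threshold sets are unions of classes and have normalized cut above $k$.

Finally, let $S$ contain a fraction $\xi_j$ of class $j$, and let $u=\pi(S)$. Form a random set $T$ by including each whole class independently with probability $\xi_j$. Then $\mathbb E\,Q(T,T^c)=Q(S,S^c)$ and $\mathbb E\,\pi(T)=u$. If $\pi_j$ is the mass of class $j$, concavity gives
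$$\operatorname{Var}\pi(T)=\sum_j\pi_j^2\xi_j(1-\xi_j)\le(k/2+\varepsilon)\,u(1-u).$$
Hence
$$Q(S,S^c)\ge k\,\mathbb E[\pi(T)(1-\pi(T))]\ge k(1-k/2-\varepsilon)\,u(1-u).\qquad∎$$

## Appendix D: The Upper Bound in Corollary 1

Apply (S4) with $k=1$, $t=0.44$ and $\gamma(x)=1.36x+0.06x^3$. Condition (S5) holds strictly, since $|\gamma(x)-x|\le0.42$.

By (S3), $\mu^2=1-2h-h^2$, so $0<h\le\sqrt2-1<0.42$. The diagonal entries of $\mathbf B$ are $\alpha\mp\mu\beta$, where
$$\alpha=0.44+1.54h-0.36h^2-0.12h^3>0,\qquad\beta=0.42-0.12h+0.12h^2.$$
Expanding $\det\mathbf B=\alpha^2-\mu^2\beta^2-(1-\mu^2)$ gives exactly
$$\det\mathbf B=0.0172-0.1912h+0.9144h^2-1.056h^3-0.1968h^4+0.0864h^5+0.0288h^6.$$
On $[0,0.42]$ this is at least
$$0.0172-0.1912h+h^2(0.9144-1.14h).$$

- For $h\le0.3$, this is at least $0.0172-0.1912h+0.57h^2$, which has negative discriminant.
- For $0.3\le h\le0.42$, the concave function $h(0.9144-1.14h)$ exceeds $0.17$ at both endpoints. Hence $\det\mathbf B\ge0.0172-0.0212h>0$.

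The blocks are thus positive definite on a compact parameter set containing all that can occur. They remain so, and (S5) remains true, when $t$ is decreased slightly. Therefore $\Lambda(1)>0.56$ and $\theta^*<0.44$. ∎
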